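\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cw}{\mathrm{cw}}
\newcommand{\Local}{\textsc{Local}}

\title{The Optimal Speedup from $r$ Communication Rounds\\ in Multi-Player Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret bounds of multiplayer dueling bandit algorithms charge every player for the time it needs to identify the Condorcet winner. A leader with followers hardly communicates but does not shorten this time, while message passing shortens it by communicating in every round. We determine the tradeoff between these extremes. For every fixed $r$, the best speedup that $M$ players can guarantee with $r$ communication rounds is $M^{\sigma_r}$ up to logarithmic factors, where $\sigma_1,\ldots,\sigma_7$ are $\frac13,\frac12,\frac{13}{21},\frac{39}{55},\frac79,\frac{473}{573},\frac{2895}{3383}$, and $\sigma_r=1-1/r$ for $r\geq8$. Each exponent is strictly below the value $r/(r+1)$ attainable with numerical rewards. The lower bound holds under strong stochastic transitivity and allows unlimited, adaptively timed messages. The matching algorithm needs no structure beyond a Condorcet winner.
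\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

In a dueling bandit \citep{yue2012}, a learner observes noisy comparisons between pairs of $K$ arms in place of the rewards of a multi-armed bandit (MAB). The usual target is the Condorcet Winner (CW), an arm that beats each other arm $i$ with probability $1/2+\Delta_{1i}>1/2$. One player can identify the CW with about $H=\sum_{i\neq1}\Delta_{1i}^{-2}$ comparisons \citep{maiti2024}, which is also the cost of identifying the best arm of an MAB with the same gaps.

\citet{raveh2025} introduced the cooperative $M$-player version of the problem and gave two algorithms. In Follow Your Leader (FYL), one player explores and the others exploit its CW candidate. Communication is rare, but the regret bound contains $M$ times the number of rounds in which a lone player's candidate is wrong. In message-passing RUCB, the players explore together. On a complete graph this divides the gap-dependent part of the identification time by $M$, at the price of communication in every round. The authors argue that cooperation is harder with duels than with rewards, because the players must coordinate on pairs of arms, and they leave tight bounds for the non-leading terms open.

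We ask how far the identification time can be reduced with a given number of communication rounds. With rewards, one such round gives a speedup of $\sqrt M$ \citep{hillel2013}, and $r$ rounds give $M^{r/(r+1)}$ \citep{tao2019}. For duels we find the exact exponent $\sigma_r$ for every $r$, as listed in Table~\ref{tab:exp}. Our contributions are:
\begin{itemize}
\item We prove that identification with $r$ communication rounds takes $\tilde\Omega(H/M^{\sigma_r})$ rounds. Duels and rewards have the same single-player complexity $H$, but they are polynomially separated for every fixed $r\geq1$.
\item We give an algorithm that takes $\tilde O(1+H/M^{\sigma_r})$ rounds, without any transitivity assumption.
\item Given a bound on $H$, we use this algorithm to replace the term $MK^2\log K/\Delta_{1\min}^2$ in the regret of FYL-RUCB by $\tilde O(K^2/\Delta_{1\min}^2+M+M^{1-\sigma_r}H)$. We show that the number of wrong candidates behind this term is optimal for the communication cost.
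\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccccccc}
\toprule
Communication rounds $r$ & 1&2&3&4&5&6&7&$\geq8$\\
\midrule
Rewards, attained by \citet{tao2019} & $\frac12$&$\frac23$&$\frac34$&$\frac45$&$\frac56$&$\frac67$&$\frac78$&$\frac r{r+1}$\\
Duels, optimal value $\sigma_r$ & $\frac13$&$\frac12$&$\frac{13}{21}$&$\frac{39}{55}$&$\frac79$&$\frac{473}{573}$&$\frac{2895}{3383}$&$\frac{r-1}r$\\
\bottomrule
\end{tabular}
\caption{The exponent of $M$ in the speedup.}
\label{tab:exp}
\end{table}

Section~\ref{sec:problem} sets up the model. Sections~\ref{sec:lower} and~\ref{sec:upper} present the lower bound and the algorithm, Section~\ref{sec:fyl} applies them to FYL, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:related} discusses related work, and the remaining appendices contain the proofs.

\section{PROBLEM FORMULATION}
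\label{sec:problem}

There are $K\geq2$ arms and $M\geq2$ numbered players. In each round, each player draws a pair $(i,j)$ and observes an independent duel that $i$ wins with probability $q_{ij}=1-q_{ji}$. The matrix $Q=(q_{ij})$ is unknown. Write $\Delta_{ij}=q_{ij}-1/2$. We assume that a CW exists and, except in the lower bound, call it arm $1$. Let $\Delta_{1\min}$ and $\Delta_{1\max}$ be the smallest and largest of its gaps to the other arms. For $A\subseteq[K]$, set
\[
H_Q(A)=\sum_{i\in A\setminus\{1\}}\Delta_{1i}^{-2}.
\]
We denote by $\mathcal Q(H)$ the class of matrices with a CW and $H_Q([K])\leq H$. In this class $K\leq H$. The players know $K$, $M$ and $H$, and they share a random seed. Knowing $H$ amounts to having a time budget, as in the fixed-time setting of \citet{tao2019}.

At the end of a round, a player may decide from its own information to send messages. A round in which some player does so is a \emph{communication round}. The \emph{communication cost} is the expected number of these rounds, as in \citet[Appendix~B]{raveh2025}. We work on the complete graph, where messages arrive before the next round. Our lower bounds therefore hold on every graph and for every decay parameter.

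After round $t$, player $m$ holds a candidate $\cw_m(t)$. The \emph{group mistake count} is
\[
\mathcal F(T)=\sum_{m=1}^M\sum_{t=1}^T\one\{\cw_m(t)\text{ is not the CW}\}.
\]
The group regret $\mathcal R(T)$ is the sum of $(\Delta_{1i}+\Delta_{1j})/2$ over all pairs $(i,j)$ drawn up to round $T$. Logarithms without a base are natural. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors that are polylogarithmic in $M$ and $H$ for fixed $r$.

\section{LOWER BOUND}
\label{sec:lower}

The exponents come from a recursion on functions.

\begin{definition}
\label{def:phi}
For $x\in[0,1]$, let $\phi_0(x)=0$, $h_k(x)=x-\phi_k(x)$ and
\begin{equation}
\label{eq:rec}
\phi_{k+1}(x)=\max\{y\in[0,x]:\ h_k(x)+h_k(y)+y\leq1\}.
\end{equation}
Define $\sigma_k=\max\{x:\phi_k(x)=x\}$.
\end{definition}

To interpret this, list the arms in random order and measure work in units of one player's time budget. In the hard instances, a reliable comparison with the best of the first $M^y$ arms costs $M^y$ units, and about $M^{x-y}$ of the first $M^x$ arms win it. The value $\phi_k(x)$ is the largest $y$ for which the first $M^x$ arms can be filtered in this way with $k$ communication rounds. To reach a larger $y$, the players do not know which survivor among the first $M^y$ arms is the best, so they try all of them. This costs $M^{h_k(x)}M^{h_k(y)}M^y$ units, and $M$ are available. The term $h_k(y)$ is the price of finding a good opponent. If it is deleted from \eqref{eq:rec}, the solution is $\phi_k(x)=\min\{x,k(1-x)\}$, which gives the MAB exponent $r/(r+1)$.

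\begin{lemma}
\label{lem:values}
The numbers $\sigma_r$, $r\geq1$, are those in the last row of Table~\ref{tab:exp}.
\end{lemma}

The next theorem shows that no strategy does better than this recursion.

\begin{theorem}
\label{thm:lower}
For every $r\geq1$ there are constants $\kappa_r$ and $M_r$ such that the following holds for all $M\geq M_r$ and all integers $t\geq1$. There are $K\leq M$ and a distribution over $K$-arm matrices in
\[
\mathcal Q\big(tM^{\sigma_r}(\log M)^{\kappa_r}\big)
\]
such that, for every algorithm, player $m$ and round $t'\leq t$,
\[
\Prob\big(\cw_m(t')\text{ is the CW, and at most $r$ communication rounds occur by round }t'\big)\leq\frac{\kappa_r}{\log M}.
\]
The matrices satisfy strong stochastic transitivity and the stochastic triangle inequality, with ties allowed among suboptimal arms.
\end{theorem}

\paragraph{Proof Outline}
Each arm receives an independent geometric level, and the bias of a duel is set by the lower of the two levels. Evidence that an arm lies above level $j$ can then come only from opponents of level at least $j$. We assign each arm a tested level, up to which it has had enough such duels. Lowering one or two arms to their tested levels changes the likelihood of a player's view by a constant factor. This bounds both the number of high-level arms among those tested so far and the number of duels between them. An induction turns these bounds into \eqref{eq:rec}. All levels must be tracked together, because the players can concentrate on a small sample, find a strong arm early and use it as an opponent later. Appendices~\ref{app:exp} and~\ref{app:lower} give the details.

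\section{A MATCHING PIVOT CHAIN ALGORITHM}
\label{sec:upper}

We need a single-player routine that respects its budget even on sets with no CW. A guarantee of the following order is due to \citet{maiti2024}. We include a short proof of the version used here.

\begin{lemma}
\label{lem:local}
Given a nonempty $A\subseteq[K]$, $\bar H\geq1$ and $\delta\in(0,1/2]$, a procedure $\Local(A,\bar H,\delta)$ returns an arm of $A$ after $O(\bar H\log^2K\log(1/\delta))$ draws. If $1\in A$ and $H_Q(A)\leq\bar H$, it returns arm $1$ with probability at least $1-\delta$.
\end{lemma}

Set
\[
s=\lfloor M^{\sigma_r}\rfloor,\qquad \bar H=1+20H/s,\qquad n=\lceil\bar H\log(20s)\rceil,\qquad Z=\lceil160r(1+\log s)\rceil.
\]
All calls to \Local{} below use the parameters $\bar H$ and $1/(20s^2)$. The arms are split at random into groups $A_1,\ldots,A_s$, whose indices we call \emph{positions}.

For $p<p'$, a \emph{job} is carried out by one player. It runs \Local{} on $A_p$ and on $A_{p'}$, and duels the two outputs $n$ times. The \emph{match} $(p,p')$ consists of $p$ independent jobs. We say that $p'$ \emph{beats} $p$ if the outputs from $A_{p'}$ win more than half of these $pn$ duels. If a group is empty, no draws are made, and $p'$ beats $p$ exactly when $A_{p'}$ is nonempty.

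A position is a \emph{pivot} if it beats all earlier pivots. Algorithm~\ref{alg:chain} computes this sequentially defined chain in $r$ phases, using the thresholds
\[
b_k(p)=M^{\phi_k(\log_Mp)}.
\]

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Pivot Chain}
\label{alg:chain}
\textbf{Input:} $K$, $M$, $H$, number of communication rounds $r$.\;
\textbf{Initialize:} Put each arm in an independent uniform group among $A_1,\ldots,A_s$. Set $\mathcal L_0=[s]$.\;
Each player $p\leq s$ runs \Local{} on $A_p$ and obtains $\hat a_p$ (any arm if $A_p=\emptyset$).\;
\For{$k=0,\ldots,r-1$}{
List the unplayed matches $(p,p')$ with $p,p'\in\mathcal L_k$ and $p<b_{k+1}(p')$.\;
\textbf{If} they contain more than $MZ^2$ jobs \textbf{then} return an arbitrary common arm.\;
Divide the jobs evenly, and let the players work for the time allotted to $Z^2$ jobs.\;
All players broadcast their draws and outcomes.\;
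$\mathcal L_{k+1}\leftarrow\emptyset$.\;
\For{$p'\in\mathcal L_k$ in increasing order}{
Add $p'$ to $\mathcal L_{k+1}$ if it beats every $p\in\mathcal L_{k+1}$ with $p<b_{k+1}(p')$.\;
}
}
Return $\hat a_p$ for $p=\max\mathcal L_r$.\;
\end{algorithm}

\begin{theorem}
\label{thm:upper}
For all $r\geq1$ and $Q\in\mathcal Q(H)$, Algorithm~\ref{alg:chain} returns the CW with probability at least $0.7$. For $\delta\in(0,1/2]$, a plurality vote over $O(\log(1/\delta))$ interleaved copies uses at most $r$ communication rounds, errs with probability at most $\delta$, and gives all players the same arm after
\[
t_r(\delta)=O\left(\Big(1+\frac H{M^{\sigma_r}}\Big)r^3\log^2K\,\log^3M\,\log\frac1\delta\right)
\]
rounds. The implied constants are absolute.
\end{theorem}

In particular, $O(\log M)$ communication rounds give a speedup of $M$ up to logarithmic factors when $H\geq M$.

\paragraph{Proof Outline}
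Arms with small gaps are rare, so they are unlikely to occupy early positions, where matches are short. The CW's group therefore wins all its matches and is the last pivot. For the cost, a random pivot removes half of the surviving groups in expectation, whatever the preferences are. Hence a position survives the pivots among the first $j$ positions with probability $O(1/j)$. The constraint in \eqref{eq:rec} then bounds the number of jobs in a phase by $MZ^2$. See Appendix~\ref{app:upper}.

\section{CONSEQUENCES FOR FOLLOW YOUR LEADER}
\label{sec:fyl}

Consider a single-player base algorithm with expected regret at most $g(K,T,Q)$, whose candidate $\cw(\tau)$ is wrong in at most $f(K,T,Q)$ rounds in expectation. Theorem~4.2 of \citet{raveh2025} bounds the regret of FYL by $g+\Delta_{1\max}Mf$ plus terms for leader election and delay. The factor $Mf$ is a bound on the group mistake count.

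We reduce it with a warm start. Choose an integer $T_1\geq1$ such that
\begin{equation}
\label{eq:tail}
\sum_{\tau\geq T_1}\Prob(\cw(\tau)\neq1)\leq\frac18\qquad\text{for all }Q\in\mathcal Q(H).
\end{equation}
The players first run the procedure of Theorem~\ref{thm:upper} with $\delta=1/(4T_1)$. Its output becomes the \emph{common arm}, which each follower duels against itself. The leader then starts the base algorithm. From its own round $T_1$ onward, it announces $\cw(\tau)$ as the new common arm whenever the two differ.

\begin{corollary}
\label{cor:fyl}
Fix $r\geq1$.
\begin{enumerate}[label=(\alph*)]
\item On $\mathcal Q(H)$, warm-started FYL has communication cost at most $r+1/2$, and
\[
\E\mathcal R(T)\leq g(K,T,Q)+M\Delta_{1\max}\big(t_r(1/(4T_1))+1\big).
\]
For RUCB \citep{zoghi2014} with a fixed $\alpha>1$ as the base algorithm, this gives
\[
\E\mathcal R(T)\leq\sum_{i\neq1}\frac{4\alpha\log T}{\Delta_{1i}}+\tilde O\left(\frac{K^2}{\Delta_{1\min}^2}+M+M^{1-\sigma_r}H\right).
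\]
\item Let $M$ be sufficiently large and $T\geq H\geq M$. Among all algorithms with communication cost at most $r+1/2$ on $\mathcal Q(H)$,
\[
\inf_{\mathrm{algorithms}}\ \sup_{Q\in\mathcal Q(H)}\E\mathcal F(T)=\tilde\Theta\big(M^{1-\sigma_r}H\big),
\]
where the supremum ranges over all numbers of arms.
\end{enumerate}
\end{corollary}

Taking the first arm drawn as the candidate shows that the lower bound in (b) also applies to the number of draws with nonzero regret. It counts these draws without weighting them by their gaps. We do not claim that the last term in (a) is optimal for $\mathcal R(T)$ itself.

\section{CONCLUSION AND FUTURE WORK}
\label{sec:conclusion}

We determined, up to logarithmic factors, how much any fixed number of communication rounds can accelerate CW identification. The need for an informative opponent has a polynomial cost. It reduces the speedup of one communication round from $M^{1/2}$ to $M^{1/3}$, and from eight rounds onward it puts duels exactly one round behind the MAB rate. The corresponding tradeoff for gap-weighted regret remains open. It would also be useful to know whether the same exponents can be attained without a shared seed.

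\appendix

\section{RELATED WORK}
\label{app:related}

The closest results concern collaborative best-arm identification with rewards. \citet{hillel2013} showed that the optimal speedup from one communication step is about $\sqrt M$. \citet{tao2019} attained $M^{r/(r+1)}$ with $r$ steps, which they count as $r+1$ rounds. They also proved that a near-linear speedup needs $\Omega(\log M/\log\log M)$ steps. Solving random subsets of arms locally comes from these two papers. From \citet{tao2019} we also take the prior with independent geometric levels, and the observation that local adaptivity helps little when there are few arms. In their setting the likelihood factorizes over arms. Duels couple the arms, which we handle through tested levels and a two-arm change of measure.

For one player, \citet{maiti2024} identify the CW with $\tilde O(H)$ duels, and \citet{saad2026} give finer bounds that use the whole preference matrix. For several players, \citet{howson2024} give a black-box reduction that covers duels and communicates in every round. \citet{barnea2025} study additive regret terms on graphs with reward feedback. Batched dueling bandits \citep{agarwal2022} limit adaptivity in regret minimization, with the comparisons of a batch fixed in advance.

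Parallel comparison algorithms go back to \citet{valiant1975}. Noisy versions were studied by \citet{braverman2016} and \citet{cohen2020}, with the same noise level for all pairs. Our exponents arise from the different costs of different comparisons. Choosing pivots from a random sample is classical \citep{floyd1975,reischuk1985}. Computing a random greedy process in parallel, because a prefix thins out the rest, is in the spirit of \citet{blelloch2012}.

\section{EXPONENT PROOFS}
\label{app:exp}

\begin{lemma}
\label{lem:shape}
For every $k\geq0$ the following holds.
\begin{enumerate}[label=(\alph*)]
\item The function $\phi_k$ is the identity on $[0,\sigma_k]$, is nonincreasing on $[\sigma_k,1]$, is $k$-Lipschitz, and vanishes at $1$. Thus $0\leq\phi_k\leq\sigma_k<1$, and $h_k$ is nondecreasing.
\item We have $\phi_{k+1}\geq\phi_k$, and $\sigma_{k+1}$ is the unique root of $3x-2\phi_k(x)=1$.
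\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is clear for $k=0$. Assume it for $k$, and put $\psi(y)=y+h_k(y)$. This function is continuous and increasing, satisfies $\psi(0)=0$ and $\psi(1)=2$, and has a $1$-Lipschitz inverse. By \eqref{eq:rec},
\[
\phi_{k+1}(x)=\min\{x,\psi^{-1}(1-h_k(x))\}.
\]
The second argument is nonincreasing, is $(k+1)$-Lipschitz and vanishes at $1$. It equals $x$ exactly when $x+2h_k(x)=1$. This proves (a) for $k+1$ and the formula for $\sigma_{k+1}$. Finally, $\phi_1\geq\phi_0$, and increasing $\phi_k$ enlarges the feasible set in \eqref{eq:rec}. Hence $\phi_{k+1}\geq\phi_k$ by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
By the preceding proof, $\phi_{k+1}(x)=y$ whenever $0\leq y\leq x$ and
\begin{equation}
\label{eq:solve}
2y-\phi_k(y)=1-x+\phi_k(x).
\end{equation}
Solving this piecewise linear equation gives the following table. Each row lists the formulas for $\phi_k$ on the successive intervals between its breakpoints, from $\sigma_k$ to $1$.
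\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|l|l}
k&\text{breakpoints}&\text{formulas}\\ \hline
1&\frac13,\ 1&\frac{1-x}2\\
2&\frac12,\ \frac79,\ 1&\frac{4-3x}5,\quad\frac{3(1-x)}2\\
3&\frac{13}{21},\ \frac79,\ \frac45,\ 1&\frac{13-8x}{13},\quad\frac{33-25x}{26},\quad\frac{5(1-x)}2\\
4&\frac{39}{55},\ \frac79,\ \frac45,\ \frac{121}{147},\ 1&\frac{39-21x}{34},\quad\frac{5-3x}4,\quad\frac{117-91x}{68},\quad\frac{7(1-x)}2\\
5&\frac79,\ \frac45,\ \frac{121}{147},\ \frac{139}{165},\ 1&\frac{231-119x}{178},\quad\frac{263-159x}{178},\quad\frac{192-153x}{89},\quad\frac{9(1-x)}2
\end{array}
\]
The root of $3x-2\phi_5(x)=1$ lies in the third interval of the last row, and is $\sigma_6=473/573$.

Next take $x=2895/3383>139/165$ and $y=2651/3383\in[7/9,4/5]$. For $k=5$, both sides of \eqref{eq:solve} equal $2684/3383$. Thus $\phi_6(x)=y$. Since $3x-2y=1$, we have $\sigma_7=x$.

For $r\geq8$ we use induction on $r$. First,
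\[
(k+1/2)/r\leq\sigma_k\qquad\text{for }1\leq k\leq r-2.
\]
For $k\leq6$ this follows from $(k+1/2)/8\leq\sigma_k$, and for $k=7$ from $5/6\leq\sigma_7$. For $k\geq8$ it follows from $(k+1/2)/(k+2)\leq1-1/k$. Now let $x=1-1/r$. Starting from $\phi_1(x)=1/(2r)$, equation \eqref{eq:solve} gives $\phi_{k+1}(x)=(k+1/2)/r$ for $1\leq k\leq r-2$, because $\phi_k$ fixes this value. Therefore $3x-2\phi_{r-1}(x)=1$ and $\sigma_r=x$.
\end{proof}

\section{LOWER BOUND PROOF}
\label{app:lower}

We define the hard distribution, reduce to algorithms with a fixed schedule, and then bound the progress of each phase. Throughout, $r$ is fixed and $M$ is sufficiently large.

\subsection{The Hard Distribution}

Set
\[
\Lambda=16(\log_2M)^4,\qquad\lambda=2\log_M\Lambda,\qquad\lambda_0=0,\qquad\lambda_{k+1}=2\lambda_k+(2k+1)\lambda,
\]
\[
J=\lceil(\sigma_r+\lambda_r+\lambda)\log_2M\rceil,\qquad K=2^J.
\]
Since $M^{\lambda_r}$ is a fixed power of $\Lambda$, we have $K\leq M^{\sigma_r}(\log M)^{O_r(1)}$. As $\sigma_r<1$, we may assume $\Lambda K\leq M$. In particular $\Lambda\geq16J^3$. Also set
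\[
\iota=\frac1{400\log M},\qquad\epsilon_j=\sqrt{\frac{2^{-j}\iota}{8(r+1)t}}\leq\frac14.
\]

Draw independent levels $\ell_a\in\{0,\ldots,J\}$ with $\Prob(\ell_a\geq j)=2^{-j}$. Let $\mu$ be the law of $\ell=(\ell_a)_{a\in[K]}$, and define
\[
q^\ell_{ab}=\tfrac12+\operatorname{sgn}(\ell_a-\ell_b)\,\epsilon_{\min\{\ell_a,\ell_b\}}.
\]
If $\ell_a\geq\ell_b\geq\ell_d$, then $\Delta_{ad}=\max\{\Delta_{ab},\Delta_{bd}\}$. This implies both strong stochastic transitivity and the stochastic triangle inequality.

Let $\mathcal E_0$ be the event that exactly one arm has level $J$ and that
\[
|\{a:\ell_a\geq j\}|\leq\Lambda K2^{-j}\qquad\text{for all }j.
\]
By Markov's inequality, $\Prob(\mathcal E_0)\geq(1-1/K)^{K-1}-(J+1)/\Lambda\geq1/4$. On $\mathcal E_0$ the arm of level $J$ is the CW, and
\[
H_Q([K])\leq\sum_{j<J}\Lambda K2^{-j}\epsilon_j^{-2}=8(r+1)J\Lambda Kt/\iota\leq tM^{\sigma_r}(\log M)^{O_r(1)}.
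\]
The distribution in Theorem~\ref{thm:lower} is $\mu$ conditioned on $\mathcal E_0$. Until the last step we work under $\mu$ itself. An algorithm maps histories to actions, so it can also be run on matrices without a CW.

\subsection{Reduction to Phases}

A \emph{phased algorithm} has $r+1$ phases. In each phase every player makes $t$ adaptive draws without communication. After each of the first $r$ phases, all draws and outcomes become public. After the last phase, each player outputs an arm.

\begin{lemma}
\label{lem:phases}
For any algorithm and $t'\leq t$, there is a phased algorithm and a coupling under which each player $m$ outputs $\cw_m(t')$ whenever at most $r$ communication rounds occur by round $t'$.
\end{lemma}

\begin{proof}
Take $r+1$ independent tables of outcomes, each indexed by player, round and pair. Let the original run read table $k+1$ between its $k$-th and $(k+1)$-th communication rounds, and stay on the last table afterwards. The table used in a round is determined by earlier rounds, so the run has the correct law.

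Suppose that, before phase $k+1$, the original history up to its $k$-th communication round $\tau_k$ is public, where $\tau_0=0$. In this phase each player continues its policy from $\tau_k$ to $t'$ on table $k+1$, as if no new message were sent. It pads the phase to $t$ draws. These continuations agree with the original run until the end of the first round in which some player would send a message.

Treat all internal randomness as public. Once the phase is published, everyone can compute that round $\tau_{k+1}$ and discard the later draws. If there is no such round, the original history up to $t'$ is known and the remaining phases are padding. The last phase reproduces each player's history unless an $(r+1)$-th communication round occurs.
\end{proof}

It suffices to treat a deterministic phased algorithm, since we may condition on the seed. For $0\leq k\leq r$, the \emph{view} $V_{k,m}$ lists all draws and outcomes of the first $k$ phases, followed by those of player $m$ in phase $k+1$. Each pair in this list is determined by the earlier entries. Hence the probability $P_\ell(v)$ of a possible view $v$ is the product of the probabilities of its outcomes.

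\subsection{Tested Levels and a Change of Measure}

For two level vectors, define $I(v;\ell,\ell')=\sum(q^\ell_{ab}-q^{\ell'}_{ab})^2$, where the sum runs over the duels $(a,b)$ in $v$. Let $\mathcal E_1$ be the event that
\begin{equation}
\label{eq:lr}
I(V_{k,m};\ell,\ell')\leq\iota\quad\Longrightarrow\quad P_\ell(V_{k,m})\leq e\,P_{\ell'}(V_{k,m})
\end{equation}
for all $k$, $m$ and all $\ell'$ that differ from the true vector $\ell$ in at most two coordinates.

\begin{lemma}
\label{lem:lr}
$\Prob(\mathcal E_1)\geq1-(r+1)/M$.
\end{lemma}

\begin{proof}
Fix $\ell,\ell',k,m$. Consider a duel with winning probabilities $q,q'\in[1/4,3/4]$ under $\ell,\ell'$, and let $d=q-q'$. Its log-likelihood ratio has conditional mean $\mathrm{KL}(q,q')\leq16d^2/3$, and its two values differ by at most $16|d|/3$. Let $X$ be the sum over the view of these ratios minus their conditional means. Applying Hoeffding's lemma to each duel in turn gives $\E_\ell\exp(\beta X-4\beta^2I)\leq1$ for all $\beta$.

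If \eqref{eq:lr} fails, then $I\leq\iota$ and $X>1-16\iota/3>1/2$. With $\beta=1/(16\iota)$, this has probability at most $\exp(-1/(64\iota))\leq M^{-6}$. For each $\ell$ there are at most $(r+1)MK^2(J+1)^2\leq(r+1)M^5$ choices of $k,m,\ell'$.
\end{proof}

For distinct $a,b$, let $n^k_{ab}$ be the number of duels between them, in either order, in the first $k$ phases. Put
\[
w^k_a(c)=\sum_{b\neq a:\ \ell_b\geq c}n^k_{ab}.
\]

\begin{definition}
The \emph{tested level} $c^k_a$ is the smallest $c\in\{0,\ldots,\ell_a\}$ such that $c=\ell_a$ or $w^k_a(c)\leq kt2^c$. For $0\leq c\leq j\leq J$, let
\[
N_k(j)=|\{a:c^k_a\geq j\}|,\qquad S_k(c,j)=\{a:\ell_a\geq j,\ \min\{c^k_a,j\}=c\}.
\]
\end{definition}

These quantities are functions of $\ell$ and the first $k$ phases, and the players need not know them. For fixed $j$, the sets $S_k(c,j)$ partition the arms of level at least $j$.

\begin{lemma}
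\label{lem:lowering}
Let $0\leq k\leq r$, let $c,c'\leq j$, and let $a\neq b$. For every player $m$ and every nonnegative function $F$ of $V=V_{k,m}$,
\begin{enumerate}[label=(\alph*)]
\item $\E[\one_{\mathcal E_1}F(V)\one\{a\in S_k(c,j),\ b\in S_k(c',j)\}]\leq4e\,2^{c+c'-2j}\,\E F(V)$,
\item $\E[\one_{\mathcal E_1}F(V)\one\{a\in S_k(c,j)\}]\leq2e\,2^{c-j}\,\E F(V)$,
\item $\E[\one_{\mathcal E_1}|S_k(c,j)|/N_k(c)]\leq2e\,2^{c-j}$, with the convention $0/0=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\ell$ with $\ell_a,\ell_b\geq j$, obtain $\ell'$ by lowering $\ell_a$ to $c$ if $c<j$, and lowering $\ell_b$ to $c'$ if $c'<j$. Suppose that $a\in S_k(c,j)$ and $b\in S_k(c',j)$. If $a$ is lowered, then $c^k_a=c<\ell_a$, so $w^k_a(c)\leq kt2^c$. The same holds for $b$ and $c'$.

Consider a duel between a lowered arm, say $a$, and an arm $d$ that is not lowered. If $\ell_d<c$, its law does not change. Otherwise it is of the type counted by $w^k_a(c)$, and both winning probabilities are within $\epsilon_c$ of $1/2$. If both $a$ and $b$ are lowered, with $c\leq c'$ say, then the last sentence also applies to the duels between them.

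Each lowered arm thus contributes at most $kt2^c\cdot4\epsilon_c^2=4kt\epsilon_0^2$ to $I$ in the first $k$ phases. The remaining $t$ duels of the view contribute at most $4t\epsilon_0^2$. Hence
\[
I(V;\ell,\ell')\leq(8k+4)t\epsilon_0^2\leq\iota,
\]
and on $\mathcal E_1$ we have $P_\ell(V)\leq eP_{\ell'}(V)$. The left side of (a) is therefore at most
\[
e\sum_{\ell:\ \ell_a,\ell_b\geq j}\mu(\ell)\sum_vP_{\ell'}(v)F(v).
\]
For $c<j$ we have $\Prob(\ell_a\geq j)/\Prob(\ell_a=c)=2^{c+1-j}$. By independence, the vectors mapped to a given $\ell'$ have total mass at most $4\cdot2^{c+c'-2j}\mu(\ell')$. This proves (a).

(b) Use the same argument with arm $a$ alone.

(c) The case $c=j$ is immediate. For $c<j$, set $F_a(v,\ell)=\one\{c^k_a\geq c\}/N_k(c)$. Suppose that $a\in S_k(c,j)$, and lower $\ell_a$ to $c$ with the view held fixed. The function $w^k_a$ does not change, so $c^k_a$ remains $c$. For every other arm $d$, the function $w^k_d$ can only decrease, and so can $c^k_d$. Thus $F_a(v,\ell)\leq F_a(v,\ell')$, and the argument for (b) applies to $F_a$. Sum over $a$ and use $\sum_aF_a\leq1$.
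\end{proof}

We count the duels of phase $k+1$ between two classes by
\[
W_k(c,c',j)=\sum_{a\in S_k(c,j)}\ \sum_{b\in S_k(c',j)\setminus\{a\}}\big(n^{k+1}_{ab}-n^k_{ab}\big).
\]
Apply Lemma~\ref{lem:lowering}(a) with $F$ equal to the number of duels that player $m$ makes between $a$ and $b$ in that phase. Summing over $a,b,m$ gives $\E[\one_{\mathcal E_1}W_k(c,c',j)]\leq8e\,2^{c+c'-2j}Mt$.

Let $\mathcal E_2$ be the event that, for all $k<r$ and $c,c'\leq j\leq J$,
\begin{align}
|S_k(c,j)|&\leq\Lambda\,2^{c-j}N_k(c),\label{eq:size}\\
W_k(c,c',j)&\leq\Lambda\,2^{c+c'-2j}Mt.\label{eq:duels}
\end{align}
The last expectation bound, Lemma~\ref{lem:lowering}(c) and Markov's inequality yield
\begin{equation}
\label{eq:e2}
\Prob(\mathcal E_1\setminus\mathcal E_2)\leq10e\,r(J+1)^3/\Lambda=O(r/\log M).
\end{equation}

\subsection{Proof for Theorem~\ref{thm:lower}}

Write $y_j=\log_M2^j$. When $N_k(j)\geq1$, write $x_{k,j}=\log_M(2^jN_k(j))$. On $\mathcal E_0$ we have $y_j\leq x_{k,j}\leq1$, since $\Lambda K\leq M$.

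\begin{lemma}
\label{lem:invariant}
On $\mathcal E_0\cap\mathcal E_2$, for all $k\leq r$ and all $j$ with $N_k(j)\geq1$,
\[
\phi_k(x_{k,j})\geq y_j-\lambda_k.
\]
\end{lemma}

\begin{proof}
The claim is trivial for $j=0$. This covers $k=0$, where all tested levels are zero. Assume the claim for some $k<r$. We first note that
\begin{equation}
\label{eq:transfer}
N_k(c)\geq1,\quad y_c\leq z\leq\min\{1,x_{k,c}+\lambda\}\quad\Longrightarrow\quad\phi_k(z)\geq y_c-\lambda_k-k\lambda.
\end{equation}
Indeed, if $z\leq\sigma_k$, then $\phi_k(z)=z\geq y_c$. If $\sigma_k<z\leq x_{k,c}$, then $\phi_k(z)\geq\phi_k(x_{k,c})$. If $z>x_{k,c}$, use the Lipschitz bound of Lemma~\ref{lem:shape}.

Fix $j<J$ with $N=N_{k+1}(j+1)\geq1$, and put $x=x_{k+1,j+1}$ and $y=y_{j+1}$. We distinguish two cases.

\emph{Case 1: $N_k(j+1)\geq N/2$.} Then $x\leq x_{k,j+1}+\lambda$, and \eqref{eq:transfer} gives
\[
\phi_{k+1}(x)\geq\phi_k(x)\geq y-\lambda_k-k\lambda\geq y-\lambda_{k+1}.
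\]

\emph{Case 2: $N_k(j+1)<N/2$.} At least $N/2$ arms satisfy $c^{k+1}_a>j\geq c^k_a$. Such an arm has $\ell_a>j$, so
\[
w^k_a(j)\leq w^k_a(c^k_a)\leq kt2^j,\qquad w^{k+1}_a(j)>(k+1)t2^j.
\]
In phase $k+1$ it therefore has more than $t2^j$ duels against arms of level at least $j$. These arms form at most $J$ classes. By the pigeonhole principle, there are $c,c'\leq j$ such that at least $N/(2J^2)$ arms of $S_k(c,j)$ each have at least $t2^j/J$ duels against $S_k(c',j)$ in this phase. Consequently,
\[
|S_k(c,j)|\geq\frac N{2J^2},\qquad|S_k(c',j)|\geq1,\qquad W_k(c,c',j)\geq\frac{Nt2^j}{2J^3}.
\]
Combine these with \eqref{eq:size}, \eqref{eq:duels} and $16J^3\Lambda\leq M^\lambda$. We obtain $N_k(c),N_k(c')\geq1$ and
\[
x\leq x_{k,c}+\lambda,\qquad y\leq x_{k,c'}+\lambda,\qquad x+2y\leq1+y_c+y_{c'}+\lambda.
\]
The first two inequalities let us apply \eqref{eq:transfer} at $z=x$ with $c$, and at $z=y$ with $c'$. The third then gives
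\[
h_k(x)+h_k(y)+y=x+2y-\phi_k(x)-\phi_k(y)\leq1+\lambda+2(\lambda_k+k\lambda)=1+\lambda_{k+1}.
\]
Since $h_k$ is nondecreasing, $y-\lambda_{k+1}$ is either negative or feasible in \eqref{eq:rec}. In both cases $\phi_{k+1}(x)\geq y-\lambda_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\hat a$ be the output of player $m$, which is a function of $V_{r,m}$. On $\mathcal E_0\cap\mathcal E_2$, Lemma~\ref{lem:invariant} and $\phi_r\leq\sigma_r$ show that every arm satisfies
\[
2^{c^r_a}\leq M^{\sigma_r+\lambda_r}\leq2^J/\Lambda^2.
\]
If $\hat a$ is the CW, it thus belongs to $S_r(c,J)$ for some $c$ with $2^{c-J}\leq\Lambda^{-2}$. Apply Lemma~\ref{lem:lowering}(b) with $F=\one\{\hat a=a\}$, and sum over $a$ and these $c$. This gives
\[
\Prob(\{\ell_{\hat a}=J\}\cap\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2)\leq4e/\Lambda^2.
\]
By Lemma~\ref{lem:lr}, \eqref{eq:e2} and $\Prob(\mathcal E_0)\geq1/4$, we conclude that $\Prob(\ell_{\hat a}=J\mid\mathcal E_0)=O(r/\log M)$. Lemma~\ref{lem:phases} transfers this bound to arbitrary algorithms.
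\end{proof}

\section{PIVOT CHAIN PROOFS}
\label{app:upper}

\subsection{The Local Procedure}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
If $|A|>\bar H+1$, the hypothesis of the lemma fails and we return any arm of $A$. Otherwise let $R=\lceil\log_2(10K)\rceil$ and $w=10R\bar H$.

Start from $S=A$ and repeat the following step at most $R$ times, stopping if $|S|=1$. Choose $z$ uniformly from $S$, and duel each other arm of $S$ against it $\lceil w/|S|\rceil$ times. Replace $S$ by the set of arms that won a strict majority against $z$, or by $\{z\}$ if there are none. At the end return any arm of $S$. This takes at most $R(w+|A|)=O(\bar H\log^2K)$ draws.

Consider a step with $|S|=u$. For any two arms, their probabilities of winning a strict majority against each other sum to at most one. The expected number of arms that do so against $z$ is therefore at most $(u-1)/2$. So $\E[|S|-1]$ at least halves in each step, and the final set is a singleton except with probability $K2^{-R}\leq1/10$.

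Now suppose $1\in S$ and $H_Q(A)\leq\bar H$. Arm $1$ is compared with a given other arm of $S$ with probability $2/u$. It is removed only if it fails to win a strict majority in some comparison. By Hoeffding's inequality and $e^{-x}\leq1/x$, this has probability at most
\[
\frac2u\sum_{i\in S\setminus\{1\}}e^{-2w\Delta_{1i}^2/u}\leq\frac{H_Q(A)}w\leq\frac1{10R}.
\]
One run thus succeeds with probability at least $4/5$. Take the plurality of $O(\log(1/\delta))$ independent runs.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:upper}}

Each match is played at most once. We may therefore draw the results of all matches in advance, independently given the groups, and define the pivots from this table.

\begin{lemma}
\label{lem:survive}
For $0\leq j<p\leq s$, position $p$ beats all pivots in $[j]$ with probability at most $8/(j+1)$.
\end{lemma}

\begin{proof}
Let $U_j$ be the set of positions above $j$ that beat all pivots in $[j]$. The groups are exchangeable, and the law of a match $(z,p)$ depends on $p$ only through $A_p$. Hence the pairs $(A_p,\one\{p\in U_j\})$, $p>j$, are exchangeable. In particular, the probability in the lemma is $\pi_j=\E|U_j|/(s-j)$.

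Condition on the multiset of these pairs, and let $u=|U_j|$. If $j+1\notin U_j$, then $U_{j+1}=U_j$. With probability $u/(s-j)$, position $j+1$ is in $U_j$. It is then a pivot, and its group is uniform among the $u$ surviving groups. Given the groups, its matches with later positions are independent of $U_j$, and each has $j+1$ jobs. For any two groups, the probability that the second beats the first in such a match and the probability with their roles exchanged sum to at most one. So at most $(u-1)/2$ positions survive in expectation. Altogether,
\[
\E\big[|U_{j+1}|\ \big|\ |U_j|=u\big]\leq u-\frac u{s-j}\cdot\frac{u+1}2\leq u-\frac{u^2}{2s}.
\]
The right side is concave and increasing on $[0,s]$. Starting from $|U_0|=s$, Jensen's inequality and induction give $\E|U_j|\leq2s/(j+2)$. Thus $\pi_j\leq4/(j+2)$ for $j\leq s/2$. For larger $j$, we have $\pi_j\leq\pi_{\lfloor s/2\rfloor}\leq8/s\leq8/(j+1)$.
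\end{proof}

\begin{lemma}
\label{lem:jobs}
With probability at least $19/20$, Algorithm~\ref{alg:chain} never exceeds its limit of $MZ^2$ jobs. In that case $\mathcal L_r$ is the set of pivots.
\end{lemma}

\begin{proof}
Consider the algorithm without the limit. We claim that
\begin{equation}
\label{eq:live}
\mathcal L_k=\{p:\ p\text{ beats every pivot }z<b_k(p)\}.
\end{equation}
This holds for $k=0$, since $b_0\equiv1$. By Lemma~\ref{lem:shape}, the sets on the right decrease with $k$. To pass from $k$ to $k+1$, argue by induction on the position $p'$ being processed. Any $p<b_{k+1}(p')$ is smaller than $p'$ and than $M^{\sigma_{k+1}}$, so $b_{k+1}(p)=p$. Such a $p$ is therefore in $\mathcal L_{k+1}$ exactly when it is a pivot. The test applied to $p'$ is thus the one in \eqref{eq:live}, and the matches it needs have been played. Since $b_r(p)=p$ for all $p\leq s$, the set $\mathcal L_r$ consists of the pivots.

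Lemma~\ref{lem:survive} with $j=\lceil b_k(p)\rceil-1$ gives $\Prob(p\in\mathcal L_k)\leq8/b_k(p)$. Hence
\[
Z_k=\sum_{p\in\mathcal L_k}\frac{b_k(p)}p\qquad\text{satisfies}\qquad\E Z_k\leq8(1+\log s).
\]
By Markov's inequality, $Z_k\leq Z$ for all $k<r$ with probability at least $19/20$.

For a match $(p,p')$ of phase $k+1$, put $y=\log_Mp$ and $x=\log_Mp'$. Then $y\leq\phi_{k+1}(x)$, so $h_k(x)+h_k(y)+y\leq1$. The number of jobs in this match is therefore
\[
p=M^y\leq M^{1-h_k(x)-h_k(y)}=M\cdot\frac{b_k(p')}{p'}\cdot\frac{b_k(p)}p.
\]
Summing over $p,p'\in\mathcal L_k$ bounds the number of jobs in the phase by $MZ_k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $p^*$ be the position of the CW. Each of the following events fails with probability at most $1/20$.
\begin{itemize}
\item $H_Q(A_{p^*})\leq\bar H$. Indeed, $\E H_Q(A_{p^*})\leq H/s$.
\item $p^*\geq s/20$.
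\item Every arm $i\neq1$ has position at least $s/(20H\Delta_{1i}^2)$. Arm $i$ violates this with probability at most $\Delta_{1i}^{-2}/(20H)$.
\end{itemize}
Fix groups for which all three hold. Since $\Delta_{1i}^2\geq1/H$, every $i\in A_p$ with $p\neq p^*$ satisfies
\begin{equation}
\label{eq:gap}
\min\{p,p^*\}\,\Delta_{1i}^2\geq\frac s{20H}\geq\frac1{\bar H}.
\end{equation}

The table of matches and the computation of $\hat a_{p^*}$ together contain at most $s^2$ runs of \Local{} on $A_{p^*}$. All of them return the CW, except with probability $1/20$. Condition on all outputs of \Local{}, and assume that this is the case. A match between $p^*$ and a position $p$ with $A_p\neq\emptyset$ then consists of $n\min\{p,p^*\}$ independent duels of the CW against arms of $A_p$. By \eqref{eq:gap} and Hoeffding's inequality, the CW fails to win a strict majority with probability at most $e^{-2n/\bar H}\leq1/(20s)$.

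Except with a further probability $1/20$, position $p^*$ thus beats every earlier position and is beaten by no later one. It is then the last pivot. With Lemma~\ref{lem:jobs}, the total failure probability is at most $6/20$.

A job takes $O(\bar H\log^2K\log M)$ rounds, and the algorithm lasts at most as long as $rZ^2+1$ jobs. Independent copies can execute their $k$-th phases one after another and share the $k$-th communication round. Hoeffding's inequality for the plurality vote completes the proof.
\end{proof}

\section{FOLLOW YOUR LEADER PROOFS}
\label{app:fyl}

\begin{proof}[Proof of Corollary~\ref{cor:fyl}]
(a) Count rounds from the start of the base algorithm. In round $\tau\leq T_1$, the common arm is the output of the warm start. In round $\tau>T_1$, it is $\cw(\tau-1)$. By \eqref{eq:tail}, it is wrong in at most $\delta T_1+1/8<1$ rounds in expectation. The leader's expected regret from the base algorithm is at most $g(K,T,Q)$, and the warm start costs at most $M\Delta_{1\max}t_r(\delta)$. This proves the first regret bound.

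An announcement occurs only if the old or the new common arm is wrong. The expected number of announcements is therefore at most $\delta+2/8\leq1/2$.

For RUCB we use the following facts from the analysis of \citet[Theorem~4]{zoghi2014}, as restated by \citet[Appendix~D.2]{raveh2025}. There is a number $\mathcal D\leq2\alpha K^2/\Delta_{1\min}^2$ such that, for every $\delta'\in(0,1)$, with probability at least $1-\delta'$ the candidate is correct in all rounds after
\[
2\mathcal D\log(2\mathcal D)+2\left(\frac{(4\alpha-1)K^2}{(2\alpha-1)\delta'}\right)^{1/(2\alpha-1)}.
\]
Moreover, $g(K,T,Q)=\sum_{i\neq1}4\alpha\log T/\Delta_{1i}+\tilde O(K^2/\Delta_{1\min}^2)$.

The first fact gives $\Prob(\cw(\tau)\neq1)\leq3K^2(4/\tau)^{2\alpha-1}$ for $\tau>4\mathcal D\log(2\mathcal D)$. Since $2\alpha-1>1$ and $K,\Delta_{1\min}^{-2}\leq H$, condition \eqref{eq:tail} holds for some $T_1$ polynomial in $H$. Thus $\log(1/\delta)=O(\log H)$, and Theorem~\ref{thm:upper} gives the second regret bound.

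(b) For the upper bound, use warm-started FYL-RUCB with the common arm as every player's candidate. By the proof of (a), $\E\mathcal F(T)\leq M(t_r(\delta)+1)=\tilde O(M^{1-\sigma_r}H)$.

For the lower bound, apply Theorem~\ref{thm:lower} with $t=\lfloor H/(M^{\sigma_r}(\log M)^{\kappa_r})\rfloor$. For large $M$ we have $1\leq t\leq T$. By Markov's inequality, at most $r$ communication rounds occur with probability at least
\[
1-\frac{r+1/2}{r+1}=\frac1{2r+2}.
\]
For every $m$ and $t'\leq t$, the candidate $\cw_m(t')$ is therefore wrong with probability at least $1/(2r+2)-\kappa_r/\log M\geq1/(4r+4)$. Summing over $m$ and $t'$, some matrix in the support satisfies $\E\mathcal F(T)\geq Mt/(4r+4)$.
\end{proof}

\end{document}
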